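# A constant security factor accelerates the maximum curvature step near least squares solutions of corank one

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chavent's maximum curvature step multiplies the measured radius of curvature by a security factor $\theta\le1$. We show that a constant $\theta<1$ can change the order of the number of iterations. The setting is a square system with a regularization of size $\varepsilon$, near a nondegenerate minimizer where the residual is nonzero and the unregularized Jacobian has corank one. The algorithm is deterministic, and is started very close to the solution with a random tangential residual. For $\theta=1$ it needs at least order $\varepsilon^{-2}$ iterations. For every fixed $\theta\in(0,1)$ it needs order $\varepsilon^{-1}$: on this time scale the error has a limit law as $\varepsilon\to0$, given by a jump process whose decay rate we compute. The proof also applies to steepest descent with $\theta$ times the exact step, from a random gradient, when the largest eigenvalue tends to infinity and the others stay fixed. The exponent per iteration is then $2(1-\sqrt{1-\theta})/\sqrt\kappa$, where $\kappa$ is the condition number. An example shows that the acceleration of the curvature step can fail in corank three.

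**Key-words:** least squares, Gauss-Newton, curvature, relaxed steepest descent, Boole map, acceleration.

## 1 Introduction

Our subject is the regularized least squares problem

$$(\mathcal{LS}_\varepsilon)\qquad \text{minimize } f_\varepsilon(x)=\tfrac12\|F_\varepsilon(x)\|^2,\qquad F_\varepsilon=(F,\varepsilon\Phi),\qquad F:\mathbb R^n\to\mathbb R^n .$$

At a minimizer of $\|F\|$ with nonzero residual, the square matrix $F'$ is necessarily singular. The term $\varepsilon\Phi$ restores the rank, but leaves in the output set a fold whose radius of curvature is of order $\varepsilon^2$.

Chavent [4] tested his algorithm on a problem of this type. With $J=F_\varepsilon'(x)$, one iteration is

$$x^+=x+\alpha d+\tfrac12\alpha^2d',\qquad d=-(J^TJ)^{-1}J^TF_\varepsilon,\qquad d'=-(J^TJ)^{-1}J^TF_\varepsilon''(d,d),\tag{1}$$

$$\alpha=\frac R{\nu_L}\arctan\frac{\nu_L}{R+r_L},\qquad R=\theta\,\frac{\nu_L^2}{\|F_\varepsilon''(d,d)+Jd'\|},\tag{2}$$

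where $\nu_L=\|Jd\|$, $r_L=(\|F_\varepsilon\|^2-\nu_L^2)^{1/2}$, and $\alpha=1$ if $R=\infty$. The factor $\theta$ was introduced as a protection against variations of the curvature. In the tests of [4] it is reset to 1 at each iteration, and reduced only when a descent test fails. We show that keeping it below 1 takes a square root off the local iteration count, although the algorithm has no memory, no random choices and no knowledge of the spectrum.

Section 2 identifies the mechanism. When the output set is a cylinder, the slope of the Gauss-Newton direction follows a Boole map. This map has period two for $\theta=1$ and is chaotic for every $\theta<1$. The linearized algorithm then converges at exactly a Chebyshev rate from almost every start.

In general the iteration is a singular perturbation of this map, and progress comes from rare long steps. Section 3 introduces a Poisson model of these steps and finds its rate. Section 4 proves that the deterministic iteration converges to this model.

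Section 5 contains the main result, Theorem 5.2. It assumes that $F'$ has corank one at a nondegenerate minimizer, and that the initial tangential residual is random and of size at most of order $\varepsilon^{20}$. Reducing the error by a factor $\delta$ then takes $(C_\theta+o(1))\,\varepsilon^{-1}\log(1/\delta)$ iterations, in probability as $\varepsilon\to0$ and then $\delta\to0$, with an explicit $C_\theta$. From the same start, $\theta=1$ needs at least order $\varepsilon^{-2}$ iterations. Section 6 checks the assumptions on the test problem of [4], and gives a counterexample in corank three.

The corresponding question for steepest descent is old. Exact line search settles into a two-step zigzag [1], whereas a constant fraction of the exact step was already seen to do better by Stein [15]. Pronzato, Wynn and Zhigljavsky ([11, Chapter 7], [12, Remark 3]) describe its periodic and chaotic regimes and its improved rates; see also [6], and [14] for random fractions. We know of no earlier proof of a $\sqrt\kappa$ law for a constant fraction, even in two variables. Theorem 5.4 gives one when a single eigenvalue is large. Arcsine distributed inverse steps are known to yield the Chebyshev rate when they are generated from bounds on the spectrum [2, 8, 13]. Here the iteration generates them by itself. The geodesic correction $d'$ has been developed further in [10, 16]. It does not affect our local rates, which come from the step (2).

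## 2 The security factor and Boole's map

Near a nondegenerate minimizer with residual norm $r>0$, choose affine coordinates $\xi$, centered at the minimizer, in which the Jacobian at $\xi=0$ is an isometry. Let $H$ be the Hessian and $\mathrm{II}$ the normal part of the second derivative of the residual there. To first order, $g=H\xi$ is the tangential part of the residual. As Proposition 5.1 will confirm, the linearization of (1), (2) is

$$g^+=(I-\alpha_0H)g,\qquad \frac1{\alpha_0}=1+\frac{c(g)}\theta,\qquad c(g)=\frac{r\|\mathrm{II}(g,g)\|}{\|g\|^2}.\tag{3}$$

We write $g=(y,z)\in\mathbb R\times\mathbb R^{n-1}$ and $t=\tan\varphi=y/\|z\|$. The angle lies in $\mathbb T=\mathbb R/\pi\mathbb Z$, and $|\varphi|$ is its distance to 0. Integrals over $\mathbb T$ and measures $|J|$ of arcs refer to normalized Lebesgue measure. Unless stated otherwise, $0<\theta<1$. Define

$$B(t)=(1-\theta)t-\theta/t,\qquad \tan T(\varphi)=B(\tan\varphi).$$

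The following properties are classical (see [9]).

**Proposition 2.1** *The map $T$ is analytic, preserves Lebesgue measure, and satisfies $T(0)=T(\pi/2)=\pi/2$ and $T'\ge\sigma:=1/\max(\theta,1-\theta)>1$.*

**Proof:** One computes $T'=((1-\theta)t^2+\theta)/((1-\theta)^2t^2+\theta^2)$. The real rational function $B$ maps the upper half-plane into itself and fixes $i$. It therefore preserves harmonic measure at $i$, which is the uniform law of $\varphi$. ■

We shall use the spectral gap of the transfer operator of a smooth expanding circle map on functions of bounded variation [3]. It gives $C$ and $\varrho<1$ such that, for all arcs $J$ and integrable $\psi$,

$$\Big|\int_J\psi\circ T^k-|J|\int\psi\Big|\le C\varrho^k\int|\psi|.\tag{4}$$

In particular $T$ is ergodic.

**Proposition 2.2** *Suppose that $H=\mathrm{diag}(M,I)$ with $M>1$ and that $c=(M-1)\sin^2\varphi$, as for a cylinder with the data on its outer side. Put $M_\theta=1+(M-1)/\theta$. For almost every $g^0$, iteration (3) satisfies*

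$$\lim_{k\to\infty}\|g^k\|^{1/k}=\frac{\sqrt{M_\theta}-1}{\sqrt{M_\theta}+1}.$$

**Proof:** We have $t^+=t(1-\alpha_0M)/(1-\alpha_0)=B(t)$. With $a=\theta/(M-1)$, also $z^+=z\sin^2\varphi/(a+\sin^2\varphi)$. Since

$$\int\log(a+\sin^2\varphi)=2\log\frac{\sqrt a+\sqrt{1+a}}2\qquad(a\ge0),$$

the ergodic theorem gives $\|z_k\|^{1/k}\to(\sqrt{1+a}-\sqrt a)^2$, which is the stated number. Finally $\log|\cos\varphi_k|=o(k)$ almost everywhere, because $\log|\cos\varphi|$ is integrable. ■

As $\theta\uparrow1$ this rate tends to $(\sqrt M-1)/(\sqrt M+1)$. At $\theta=1$, however, $B(t)=-1/t$, and the start $t=1$ gives the rate $(M-1)/(M+1)$.

Put $s=M^{-1/2}$. Long steps occur when $\varphi$ enters a window

$$W=\{|\varphi|\le Us\}.$$

As $T$ is Lipschitz, there is $c_*>0$ such that, for small $s$ and $\ell=\lfloor c_*\log(1/s)\rfloor$:

**(E)** An orbit which starts within $2\sqrt s$ of $0$ or of $\pi/2$ is within $1/2$ of $\pi/2$ at times $1,\dots,\ell$.

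Given $K$, call an arc $J$ *long* if $|J|\ge1/K$. Call it *short* if $|J|\ge s/K$ and $J$ lies within $Ks$ of $\pi/2$. The next proof follows the usual method for exponential hitting laws [7].

**Proposition 2.3** *Fix $U,K$. Let $\chi_0$ be uniform on a long or short arc $J$, let $\chi_k=T^k\chi_0$, and let $N$ be the first time at which $\chi_k\in W$. As $s\to0$, uniformly in $J$:*

1. *If $\psi\ge0$, $\int\psi=O(s)$, and $\psi\le2s^2$ within $1/2$ of $\pi/2$, then $\mathbb E\sum_{k<j}\psi(\chi_k)\le j\int\psi+o(1)$, uniformly in $j$.*
2. *The law of $sN$ tends to the exponential law of parameter $2U/\pi$.*

**Proof:** By (4), $\mathbb E\psi(\chi_k)\le(1+C\varrho^k/|J|)\int\psi$. For a long arc the error terms add up to $O(s)$. For a short arc, those with $k>\ell$ add up to $O(\varrho^\ell)$, and $\psi(\chi_k)\le2s^2$ for $k\le\ell$ by (E). This proves 1. The same argument applies to $J=W$ if time 0 is omitted.

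Let $a_j$ be the measure of the points which avoid $W$ at times $1,\dots,j$, and let $\ell'=\lceil\log^2s\rceil$. Suppose that $J$ is long, short or equal to $W$. By 1, a visit at times $1,\dots,\ell'$ has probability $o(1)$. Applying (4) with $k=\ell'$, the probability of no visit at times $1,\dots,j$ is thus $a_j+o(1)$, uniformly in $j$. For $J=W$, invariance of the measure turns this into $a_j-a_{j+1}=|W|(a_j+o(1))$. Hence $a_j=(1-|W|)^j+o(1)$, with $|W|=2Us/\pi$, and 2 follows. ■

## 3 A jump process for the long steps

Fix a positive definite matrix $A$ of order $n-1$, with smallest eigenvalue $m$, and put $\mu(z)=\langle Az,z\rangle/\|z\|^2$. Let $\beta$ be one of the two functions

$$\beta_C(x)=1+|x-1|/\theta,\qquad \beta_S(x)=x/\theta\qquad(x>0).$$

They correspond to the curvature step and to steepest descent. Both are Lipschitz and satisfy $\beta(x)\ge x$. Define

$$G_u(z)=z-\frac{Az}{\beta(u^2+\mu(z))}.$$

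The map $G_u-I$ has Lipschitz constant at most $C/(1+u^2)$.

Take a Poisson process of points $(\tau_i,u_i)$ in $(0,\infty)\times\mathbb R$ with intensity $d\tau\,du/\pi$. Let $Z^U_\tau$ be obtained from $Z_0$ by applying, in chronological order, the maps $G_{u_i}$ with $\tau_i\le\tau$ and $|u_i|\le U$. The sum $\sum_{\tau_i\le\tau}(1+u_i^2)^{-1}$ has finite mean. Hence $Z^U$ converges almost surely, locally uniformly in $\tau$, to a process $Z$ as $U\to\infty$.

**Proposition 3.1** *If $Z_0$ has a nonzero component in the eigenspace of $m$, then almost surely*

$$\lim_{\tau\to\infty}\frac{\log\|Z_\tau\|}\tau=-\gamma,\qquad \gamma=-\frac1\pi\int_{\mathbb R}\log\Big(1-\frac m{\beta(u^2+m)}\Big)du\in(0,\infty).\tag{5}$$

*For $\beta_S$ one has $\gamma=2\sqrt m\,(1-\sqrt{1-\theta})$. For $\beta_C$ and $m\ge1$ one has $\gamma=2\big(\sqrt{m-1+\theta}-\sqrt{(1-\theta)(m-1)}\big)$.*

**Proof:** Put $D(\lambda,\mu)=\pi^{-1}\int\log|1-\lambda/\beta(u^2+\mu)|\,du$ for $\lambda,\mu\in[m,\|A\|]$. The integrand is $O(u^{-2})$ at infinity and has only logarithmic singularities. Its square has a uniformly bounded integral, and $D$ is continuous. Each nonzero spectral component $Z^{(\lambda)}$ therefore satisfies, almost surely,

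$$\log\|Z^{(\lambda)}_\tau\|=\int_0^\tau D(\lambda,\mu(Z_v))\,dv+o(\tau),\tag{6}$$

since the compensated sum of jumps is a martingale whose bracket is $O(\tau)$.

We claim that $D(\lambda,\mu)\le D(m,\mu)$ for $\lambda>m$, with strict inequality if $\mu>m$. We use the identity

$$\int_{\mathbb R}\log\Big|\frac{u^2+p}{u^2+q}\Big|\,du=2\pi(\sqrt{p_+}-\sqrt{q_+}).\tag{7}$$

For $\beta_S$ it gives $D=2(\sqrt{(\mu-\theta\lambda)_+}-\sqrt\mu)$. For $\beta_C$ and $\mu\ge1$ it gives

$$D=2\Big(\sqrt{\big((1-\theta)(\mu-1)+\theta(\mu-\lambda)\big)_+}-\sqrt{\mu-1+\theta}\Big).$$

The claim and the closed forms of $\gamma$ follow in these cases.

For $\beta_C$ and $\mu<1$, put $w=u^2+\mu-1$ and $\Psi(p)=\int(\log\big||w|+p\big|-\log|w|)\,du$. Then $\pi D=\Psi(\theta(1-\lambda))-\Psi(\theta)$. The function $\Psi$ vanishes at 0 and is strictly increasing on $[0,\infty)$. For $p<0$ we have $\big||w|+p\big|\le|w+p|$, so $\Psi(p)\le0$ by (7). Since $m\le\mu<1$, the claim follows again.

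Fix $\delta>0$, and let $\mathcal T(\tau)$ be the time spent in $\{\mu(Z)\ge m+\delta\}$ before $\tau$. By (6) and the claim, there is $c_\delta>0$ with

$$\max_{\lambda>m}\log\big(\|Z_\tau^{(\lambda)}\|/\|Z_\tau^{(m)}\|\big)\le o(\tau)-c_\delta\mathcal T(\tau).$$

The left side is bounded below whenever $\mu(Z_\tau)\ge m+\delta$, and $\mathcal T$ grows only at such times. Hence $\mathcal T(\tau)=o(\tau)$. As $\delta$ is arbitrary, (6) shows that $Z^{(m)}$ has exponent $D(m,m)=-\gamma$, and that no component has a larger one. ■

## 4 From the deterministic iteration to the jump process

We consider a family of iterations of $(y,z)$, indexed by $s\to0$. Write

$$e=s^2(1+t^{-2})=s^2/\sin^2\varphi,\qquad [a]=\|a\|+\|t\,\partial_ta\|+\|z\|\,\|\partial_za\|.$$

We make two hypotheses, which are verified in section 5.

**(H1)** There are $C,U_0$ such that, for each $K$ and all small $s$, the iteration is $C^1$ on $\{U_0s\le|t|\le s^{-2},\ 1/K\le\|z\|\le K\}$ and satisfies there

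$$t^+=B(t)+(t+1/t)\,a,\qquad z^+=z+\|z\|\,b,\qquad [a]+[b]\le Ce .$$

**(H2)** For $\varphi=su$, the pair $(s^{-1}\cot\varphi^+,z^+)$ converges to $(h(u,z),G_u(z))$, where

$$h(u,z)=-\frac{\beta(u^2+\mu(z))\,\|G_u(z)\|}{u\,\|z\|}.$$

The convergence is in $C^1$ on compact sets on which $z\ne0$, $u\ne0$, $u^2+\mu(z)\ne1$ and $G_u(z)\ne0$.

In this section $U$ is large. Constants $C$ do not depend on $U,K,s$, and $o(1)$ refers to $s\to0$ with $U,K$ fixed. Outside $W$ we have $e\le CU^{-2}$, so that

$$|t^+|\le(1-\theta/2)|t|+3\theta/(2|t|).\tag{8}$$

In particular the bound $|t|\le s^{-2}$ is preserved there. Moreover

$$\varphi^+-T(\varphi)=\sin\varphi\cos\varphi\int_0^a\frac{dv}{\sin^2\varphi\cos^2\varphi+((1-\theta)\sin^2\varphi-\theta\cos^2\varphi+v)^2}.$$

At $v=0$ the denominator equals $(1-\theta)^2\sin^2\varphi+\theta^2\cos^2\varphi$, which is bounded below. Hence

$$|\varphi^+-T(\varphi)|+\|z\|\,\|\partial_z\varphi^+\|\le\frac{C_0s^2}{2|\varphi|},\qquad |\partial_\varphi\varphi^+-T'(\varphi)|\le Ce.\tag{9}$$

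We follow uniform measures on curves, in the manner of the standard pairs of [5]. A *$K$-curve* is the graph of a $C^1$ function $z(\varphi)$ over a long or short arc $J$, on which $|t|\le K/s$ and $1/K\le\|z\|\le K$. We require $z$ to be constant if $J$ is long, and $\|dz/d\varphi\|\le K/s$ if $J$ is short.

**Proposition 4.1** *For small $s$, every $K$-curve has disjoint subarcs $J_j\subset J$, with integers $N_j$, weights $p_j\geq0$ and numbers $\eta_j\in[U^{-2},1]$, such that:*

1. *The map $\varphi_0\mapsto\varphi_{N_j}$ is a diffeomorphism from $J_j$ onto $W$, and $N_j$ is the first time of entry into $W$. On $J_j$, $\|z_k-z_0\|\le C\eta_j\|z_0\|$ for $k\le N_j$, and $s\|dz_{N_j}/d\varphi_{N_j}\|=o(1)$ uniformly.*
2. *$|J|^{-1}\,d\varphi_0/d\varphi_{N_j}\ge(1-C\eta_j)\,p_j/|W|$.*
3. *$\sum p_j\ge1-CU^{-7/4}$ and $\sum p_j\eta_j\le CU^{-7/4}$. The measure $\sum p_j\delta_{N_j}$ is dominated by the law of the time $N$ of Proposition 2.3.*

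**Proof:** *Choice of the branches.* Put $C_1=2C_0/(\sigma-1)$ and $\bar N=U^{-3/4}/s$. Consider a $T$-orbit $c_0,\dots,c_N$ with $c_N=0$, and let

$$\eta=U^{-2}+\sum_{k<N}e(c_k).$$

Call the orbit *good* if $N\le\bar N$, $\eta\le1$, $|c_k|\ge(U+C_1/U)s$ for $k<N$, and $c_0$ lies in $J$ at distance at least $U^{-2}|J|$ from its ends.

Let $\tilde J$ be the arc around $c_0$ which is the image of $W$ under the corresponding inverse branch of $T^N$. For $\chi_0\in\tilde J$ we have $|\chi_k-c_k|\le\sigma^{k-N}Us$. If $k<N$ and one of these two points is within $\sqrt s$ of 0, then $N-k>\ell$ by (E), and their distance is $o(s)$. Also $|\tilde J|=o(|J|)$ when $\tilde J$ meets $J$, since $N>\ell$ for short $J$. The arcs of the good orbits thus lie in $J$, have first entry time $N$, and are disjoint. We index them by $j$ and put $p_j=|\tilde J_j|/|J|$.

By the same estimates, a point $\chi_0\in J$ lies in one of these arcs unless one of the following occurs:

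- its entry time exceeds $\bar N$;
- it is within $2U^{-2}|J|$ of an end of $J$;
- its orbit meets $\{Us<|\varphi|\le(U+2C_1/U)s\}$ before time $\bar N$;
- the sum $\Sigma=\sum_{k<\bar N}e(\chi_k)\mathbf 1_{\chi_k\notin W}$ exceeds $1/4$.

Since $\int_{\mathbb T\setminus W}e\le Cs/U$, Proposition 2.3 gives $\mathbb E\Sigma\le CU^{-7/4}$, and bounds each of the four probabilities by $CU^{-7/4}$. On $\tilde J_j$ we have $\eta_j\le U^{-2}+2\Sigma$. This proves 3.

*Shadowing.* Fix a good orbit. Define

$$r_N=Us,\qquad r_k=(r_{k+1}+C_0s^2/|c_k|)/\sigma,\qquad I_k=[c_k-r_k,c_k+r_k].$$

Then $r_k\le\sigma^{k-N}Us+C_1s/(2U)$. By (E), for $k<N$ the arc $I_k$ misses $W$, and $|\varphi|\ge|c_k|/2$ on it. Moreover $r_0=o(|J|)$: for a short arc this follows from $r_0\le\sigma^{-\ell}r_\ell+Cs^2$. Hence $I_0\subset J$.

Consider true orbits from the curve which have stayed in $I_0,\dots,I_k$. Along them $\sum e_i\le C\eta$, so (H1) gives the bound on $z_k$ in 1. Put $\omega_k=s\|dz_k/d\varphi_k\|/\|z_k\|$. By (9),

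$$d\varphi_{k+1}/d\varphi_k=T'(\varphi_k)+O\big(e_k+\omega_ks/|\varphi_k|\big).\tag{10}$$

On the domain of (H1), $se(|t|+1/|t|)\le C(e+s)$. As long as the error in (10) is small, (H1) therefore gives $\omega_{k+1}\le\sigma^{-1/2}\omega_k+C(e_k+s)$, and so

$$\omega_k\le\sigma^{-k/2}\omega_0+C\sum_{i<k}\sigma^{(i-k)/2}e_i+Cs.\tag{11}$$

For a long arc $\omega_0=0$. For a short arc $\omega_0\le K^2$, and $|\varphi_k|\ge1/2$ for $k\le\ell$. In both cases the first term of (11) contributes $o(1)$ to $\sum_k\omega_ks/|\varphi_k|$. The other terms are at most $CU^{-2}$, and contribute at most $C\eta$ to this sum. The error in (10) thus stays small by induction, and its sum over $k$ is $O(\eta)$.

It follows that $\varphi_{k+1}$ is an increasing function of $\varphi_k\in I_k$. By (9) its range extends at least $\sigma r_k-C_0s^2/|c_k|=r_{k+1}$ on each side of $c_{k+1}$. Successive restrictions give an arc $J_j$ which is mapped onto $I_N=W$.

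In (11) with $k=N$, either $e_i\le Cs$ or $N-i>\ell$. Hence $\omega_N=o(1)$. If two arcs $J_j$ meet, they have the same entry time, and their central orbits stay $o(1)$ apart and end at 0. These orbits coincide, since $T$ is injective on small arcs. This proves 1.

*Distortion.* We have $\sum r_k\le C\eta$, and $\log T'$ is Lipschitz. So (10) gives $d\varphi_N/d\varphi_0=(T^N)'(c_0)\exp O(\eta)$. Likewise $|\tilde J_j|=(1+o(1))|W|/(T^N)'(c_0)$. This proves 2. ■

**Theorem 4.2** *Assume (H1), (H2), and let $(y_0,z_0)$ have a fixed density. For each $\tau>0$ and $k=\lfloor\tau/s\rfloor$, the pair $(sy_k,z_k)$ converges in law to $(0,Z_\tau)$, where $Z_0=z_0$ is independent of the Poisson process.*

**Proof:** *The long step.* Let $\mathcal E$ consist of the points $(u,z)$ excluded in (H2) and of those where $\partial_uh=0$. This set is closed. For fixed $z\neq0$, the function $h^2=\|(\beta I-A)z\|^2/(u^2\|z\|^2)$ is piecewise a polynomial of degree exactly four divided by $u^2$. So each section of $\mathcal E$ is finite. By compactness, the measure of the sections of a small neighborhood of $\mathcal E$ is small, uniformly for $|u|\le U$ and $z$ in a compact annulus. Outside such a neighborhood, $|h|$, $|\partial_uh|$ and $\|G_u(z)\|$ are bounded above and below, and $\partial_uh$ is uniformly continuous.

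Divide $[-U,U]$ into equal cells of sufficiently small length, at most $U^{-2}$. The curves which reach $W$ in Proposition 4.1 satisfy $dz/du=o(1)$. By (H2), on each of them all but a fraction $U^{-2}$ of the cells are mapped in one iteration onto short $K'$-curves, with $K'=K'(U,K)$. The image of the uniform law of such a cell dominates $1-U^{-2}$ times the uniform law of the new curve.

*Repetition.* Call a passage to $W$, followed by the long step, a *stage*. Approximating the initial density by step functions, we may suppose, at the cost of probability $U^{-2}$, that the initial law is a mixture of uniform laws on long curves.

Parts 2 and 3 of Proposition 4.1 and the preceding paragraph decompose the law at the end of a stage as follows. Apart from a mass $CU^{-7/4}$, it is a mixture of uniform laws on $K'$-curves, labelled by a branch $j$ and a cell. The joint weights of $N_j$ and of the cell are dominated by the product of the law of $N$ and the uniform law on cells.

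We repeat this decomposition for $\lceil U^{3/2}\rceil$ stages. This number is fixed before $s\to0$, so the growth of $K$ is harmless. The total discarded mass is $O(U^{-1/4})$, and so is the expected sum of the numbers $\eta_j$ encountered.

Complete the weights of each stage to the product law, and apply Proposition 2.3. On an enlarged probability space we obtain independent exponential times of parameter $2U/\pi$, and independent marks $u_i$ uniform on $[-U,U]$, all independent of $z_0$. Off the discarded event, each mark lies in the selected cell, and each time differs from $s$ times the duration of its stage by $o(1)$ in probability. These times and marks form the Poisson process of section 3, restricted to $|u|\le U$. With probability tending to 1 as $U\to\infty$, the stages cover $[0,\tau]$.

Each stage transforms $z$ into $G_{u_i}(z)+O(\eta_j\|z\|)$. The product of the Lipschitz constants of these maps is at most $\exp(C\sum_{\tau_i\le\tau}(1+u_i^2)^{-1})$, which is bounded in probability uniformly in $U$. Therefore $z_k-Z^U_\tau\to0$ in probability as $s\to0$ and then $U\to\infty$.

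Finally, almost surely $\tau$ is not a jump time. The number of iterations since the last long step thus tends to infinity with $1/s$, and (8) gives $s|t_k|\le3/U+o(1)$. Hence $sy_k\to0$ in probability. ■

## 5 The maximum curvature step for regularized problems

We assume the following, with $n\ge2$.

**(A)** The maps $F:\mathbb R^n\to\mathbb R^n$ and $\Phi:\mathbb R^n\to\mathbb R^p$ are smooth near $x^*$. The function $f_0=\frac12\|F\|^2$ has zero gradient and positive definite Hessian at $x^*$, and $F(x^*)\ne0$. The kernel of $F'(x^*)$ is spanned by one vector $w$, and $\Phi'(x^*)w\ne0$.

Normalize $\|\Phi'(x^*)w\|=1$, and put $\Lambda=f_0''(x^*)(w,w)$. By the implicit function theorem, $f_\varepsilon$ has a local minimizer $x_\varepsilon=x^*+O(\varepsilon^2)$.

Consider the eigenvalues of $J^TJ$ relative to $f_\varepsilon''$ at $x_\varepsilon$. For $\varepsilon=0$, zero is a simple eigenvalue. Its perturbed eigenvector is $w_\varepsilon=w+O(\varepsilon^2)$, and $\|Jw_\varepsilon\|^2=\varepsilon^2+O(\varepsilon^4)$. The other eigenvectors span a hyperplane, which we parameterize by $P_\varepsilon=P+O(\varepsilon^2)$ so that $JP_\varepsilon$ is an isometry. In the coordinates

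$$x=x_\varepsilon+\xi_1\,w_\varepsilon/\|Jw_\varepsilon\|+P_\varepsilon\xi',$$

the Jacobian at $\xi=0$ is an isometry, and

$$H=\mathrm{diag}(M,A_\varepsilon),\qquad M=\Lambda\varepsilon^{-2}+O(1),\qquad A_\varepsilon\to A=P^Tf_0''(x^*)P>0 .$$

Algorithm (1), (2) is affine invariant, so we work in these coordinates. We keep the notations $g=H\xi$ and $s=M^{-1/2}$.

**Proposition 5.1** *Let $0<\theta\le1$. For $\|g\|\le s^{12}$, iteration (1), (2) differs from (3) by $O(s^{-9}\|g\|^2)$. Where $c(g)$ is bounded away from zero, the derivative of the difference is $O(s^{-9}\|g\|)$. If $0<\rho\le\varepsilon^{20}$, the iteration of $g/\rho$ satisfies (H1) and (H2) with $\beta=\beta_C$.*

**Proof:** Write $O_j$ for a function of $g$ bounded by $Cs^{-j}\|g\|$, with derivative bounded by $Cs^{-j}$. In the coordinates $\xi$, the second and third derivatives of the residual are $O(s^{-2})$ and $O(s^{-3})$, and $\|\xi\|\le C\|g\|$. Taylor's formula gives

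$$d=-g+\|g\|O_3,\qquad d'=\|g\|O_2,\qquad \frac{r_L}{\nu_L^2}\big(F_\varepsilon''(d,d)+Jd'\big)=\frac{r\,\mathrm{II}(g,g)}{\|g\|^2}+O_5 .$$

Let $\tilde c$ be the norm of the last vector. Then (2) reads

$$\alpha=\frac\theta{\theta+\tilde c}\,\frac{\arctan v}v,\qquad v=\frac{\nu_L\tilde c}{r_L(\theta+\tilde c)} .$$

Hence $\alpha=\alpha_0+O_7$, a lower bound on $c$ being needed only for the derivative. Since $\|H\|=s^{-2}$, the first two assertions follow.

The Jacobian at $\xi=0$ is $\xi\mapsto(F'(x^*)P\xi',\ \xi_1\Phi'(x^*)w)+O(\varepsilon\|\xi\|)$. As $F$ is square and has corank one, $F(x^*)$ spans the orthogonal complement of the range of $F'(x^*)$. So the normal projection of any vector $(v,0)$ is parallel to the residual, up to $O(\varepsilon\|v\|)$. The inner product of $\mathrm{II}(g,g)$ with the residual is exactly $\langle(H-I)g,g\rangle$. Therefore

$$(1+t^2)\,c=\Big[\big((M-1)t^2+\mu_\varepsilon(z)-1\big)^2+\big\|Q_s(t/s,\,z/\|z\|)\big\|^2\Big]^{1/2},\tag{12}$$

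where $\mu_\varepsilon$ is the Rayleigh quotient of $A_\varepsilon$, and $Q_s$ is a quadratic map with coefficients $O(s)$.

For $|t|\ge U_0s$ with $U_0$ large, (12) gives $\alpha_0=\theta e(1+\zeta)$ with $[\zeta]\le Ce$. Iteration (3) then reads

$$y^+/\|z\|=t-\theta(t+1/t)(1+\zeta),\qquad z^+=z-\theta e(1+\zeta)A_\varepsilon z,$$

which implies (H1). For $\varphi=su$, (12) gives $1/\alpha_0\to\beta_C(u^2+\mu(z))$, in $C^1$ away from $u^2+\mu=1$. Thus $z^+\to G_u(z)$ and $sy^+\to-u\|z\|/\beta_C$, which is (H2).

On the domains of (H1) and (H2), $\|g\|=O(\rho s^{-2})$. The nonlinear remainder changes $[a]$, $[b]$ and the quantities in (H2) by $O(\rho s^{-13})=o(s^2)$, so both hypotheses persist. ■

Let $X$ be a random vector with any fixed density on $\mathbb R^n$. We start the algorithm at the point where

$$g^0=\rho X,\qquad 0<\rho=\rho(\varepsilon)\le\varepsilon^{20}.\tag{13}$$

The exponent 20 is not optimized. Put $E_k=f_\varepsilon(x^k)-f_\varepsilon(x_\varepsilon)$, and let $N(\delta)$ be the first $k$ with $E_k\le\delta^2E_0$.

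**Theorem 5.2** *Assume (A) and (13), and run (1), (2) with a constant $\theta\in(0,1)$. Let $Z$ and $\gamma$ be as in section 3, with $\beta=\beta_C$ and $Z_0$ the last $n-1$ coordinates of $X$.*

1. *For fixed $\omega<1/2$, with probability tending to 1 as $\varepsilon\to0$, all iterations satisfy the linear decrease condition $E_{k+1}\le E_k+\omega\alpha f_\varepsilon'(x^k)d$.*
2. *For each $\tau>0$, $\rho^{-2}E_{\lfloor\tau\sqrt M\rfloor}$ converges in law to $\frac12\langle A^{-1}Z_\tau,Z_\tau\rangle$.*
3. *For each $\eta>0$,*

$$\lim_{\delta\to0}\ \limsup_{\varepsilon\to0}\ \mathbb P\left(\Big|\frac{\varepsilon\,N(\delta)}{\log(1/\delta)}-\frac{\sqrt\Lambda}\gamma\Big|>\eta\right)=0 .$$

**Proof:** We have $\langle Hg,g\rangle/\|g\|^2\le1+c\le1/\alpha_0\le Cs^{-2}$. So (3) decreases $\frac12\langle H^{-1}g,g\rangle$ by at least $\alpha_0\|g\|^2/2$. For $\|g\|\le s^{12}$, the nonlinear terms change this decrease by $O(s^{-9}\|g\|^3)=o(\alpha_0\|g\|^2)$. Hence $E_k-E_{k+1}\ge(\frac12-o(1))\alpha\nu_L^2$, where $\nu_L^2=-f_\varepsilon'(x^k)d$. Moreover

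$$E=\big(\tfrac12+o(1)\big)\big(s^2y^2+\langle A^{-1}z,z\rangle\big).\tag{14}$$

This gives $\|g^k\|\le C\sqrt{E_0}/s$, so the iterates stay in the ball $\|g\|\le s^{12}$. This proves 1.

Part 2 follows from (14), Proposition 5.1 and Theorem 4.2. For part 3, apply part 2 at the two times $\tau=(1\pm\eta')\log(1/\delta)/\gamma$ with $\eta'$ small. Then use Proposition 3.1, the monotonicity of $E_k$, and $\varepsilon\sqrt M\to\sqrt\Lambda$. ■

By part 1, the backtracking safeguard of [4] is not triggered in this regime.

**Theorem 5.3** *Assume (A) and (13), and let $\theta=1$. For each $\eta>0$ there is $c_\eta>0$ such that, for small $\varepsilon$, with probability at least $1-\eta$, one has $E_k\ge E_0/2$ for all $k\le c_\eta\varepsilon^{-2}$.*

**Proof:** Choose $K$ so that $|t_0|$ and $\|z_0\|/\rho$ lie in $[1/K,K]$ with probability $1-\eta$. While they remain in $[1/(2K),2K]$, (H1) gives $\log|t^+|=-\log|t|+O(s^2)$ and $z^+=z+O(s^2\|z\|)$. If $c'$ is small, they therefore remain there for $c's^{-2}$ iterations, during which the relative change of $z$ is $O(c')$. Conclude by (14). ■

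**Remark** For $\theta=1$ the speed depends on the initial slope, as it does for exact line search [17]. If $g^0$ is almost parallel to the first axis, that choice can be fast. This is the case when $x^0-x_\varepsilon$, rather than $g^0$, is a multiple of $X$. Our comparison concerns the starts (13).

**Theorem 5.4** *Let $H=\mathrm{diag}(M,A)$ with $A>0$ fixed, and let $\kappa=M/m$. Minimize $E=\frac12\langle Hx,x\rangle$ by steepest descent with $\theta$ times the exact step, $0<\theta<1$, from an initial gradient with a fixed density. For each $\eta>0$,*

$$\lim_{\delta\to0}\ \limsup_{M\to\infty}\ \mathbb P\left(\Big|\frac{N(\delta)}{\sqrt\kappa\,\log(1/\delta)}-\frac1{2(1-\sqrt{1-\theta})}\Big|>\eta\right)=0 .$$

**Proof:** The step is $\theta(1+t^2)/(Mt^2+\mu(z))$. It equals $\theta e(1+\zeta)$ with $[\zeta]\le Ce$ for $|t|\ge U_0s$, and its inverse tends to $\beta_S(u^2+\mu)$ in $C^1$ for $\varphi=su$. Hence (H1) and (H2) hold as in Proposition 5.1. The energy decreases at each step, and we conclude as in Theorem 5.2. ■

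In two variables this covers, up to scaling and rotation, all quadratics with $\kappa\to\infty$. As $\theta\uparrow1$ the constant tends to $1/2$, the constant of Chebyshev iteration. This agrees with the good performance reported in [12] for fractions close to 1.

## 6 Two examples

The regularized Powell problem of [4] is

$$F(x)=\Big(x_1-1,\ \frac{10x_1}{x_1+1}+2x_2^2-1\Big),\qquad\Phi(x)=x_2 .$$

At its minimizer $x^*\approx(0.125,0)$, the kernel of $F'$ is the $x_2$ axis, and the Hessian is approximately $\mathrm{diag}(61.9,\,0.443)$. So (A) holds, with $\Lambda\approx0.443$ and $m\approx0.98$. For $\varepsilon=0.01$, the two time scales of section 5 are $M\approx4400$ and $\sqrt M\approx67$. The runs of [4], which start each iteration with $\theta=1$, took 15970 and 2163 iterations for this $\varepsilon$. They begin far from the solution, so our local theorems do not apply to them directly.

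The second example shows that the corank assumption cannot be dropped.

**Proposition 6.1** *For each $\theta\in(0,1)$ there is a problem with $n=4$ which satisfies (A), except that $F'(x^*)$ has corank three, with $\Phi'(x^*)$ injective on its kernel, and which has the following property. For $X$ in a nonempty open set and all small $\varepsilon$, the start (13) gives $E_k\ge\frac12(1-C\varepsilon^2)^kE_0$ for all $k$.*

**Proof:** Let $S=\mathrm{diag}(3,4,1)$, $v_1=(1,1,0)$ and $v_2=(-2,-3,0)$. By Hermite interpolation, choose a quartic form $p(w_1,w_2)$ such that:

- $\sqrt p$ equals 1 at $v_1$ and 6 at $v_2$;
- the gradient of $\log\sqrt p$ in the variables $\log|w_1|,\log|w_2|$ equals $(-10,12)$ at $v_1$ and $(-9.7,11.7)$ at $v_2$.

These data respect Euler's relation. Adding a large multiple of $(w_1-w_2)^2(3w_1-2w_2)^2$ makes $p$ positive without changing them. Then $p=Q_1^2+Q_2^2$ for two quadratic forms $Q_1,Q_2$.

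The odd map $w\mapsto w-Sw/\sqrt{p(w)}$ of $\mathbb R^3$ sends $v_1$ to $v_2$, and $v_2$ to $-v_1$. In the logarithms of the first two coordinates, its derivatives at these points are

$$D_1=I+\binom{-3/2}{-4/3}(-10,\ 12),\qquad D_2=I+\binom12(-9.7,\ 11.7).$$

The range of $D_1$ is spanned by $(6,5)$, and its kernel by $(9,8)$. Since $D_2(6,5)=0.7\,(9,8)$, the product $D_2D_1$ is nilpotent. The multiplier of the third coordinate is zero. So the cycle is attracting, and persists under $C^1$ perturbation.

For $x=(x_0,x')\in\mathbb R\times\mathbb R^3$ and a small fixed $a>0$, put $\Phi=x'$ and

$$F=\Big(x_0,\ 1+\tfrac12\langle Sx',x'\rangle,\ \tfrac\theta{2a^2}Q_1(x'),\ \tfrac\theta{2a^2}Q_2(x')\Big).$$

Then $x_\varepsilon=0$, and $H=\mathrm{diag}(1,I+\varepsilon^{-2}S)$ in the coordinates $(x_0,\varepsilon x')$. Write $g=g_0(1,aw)$. Iteration (3) becomes

$$w^+=w-\frac{(1+a^2\|w\|^2)\,Sw}{\big(p(w)+a^4\theta^{-2}\langle Sw,w\rangle^2\big)^{1/2}},\qquad g_0^+=(1-\alpha_0)g_0 .$$

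The first map does not depend on $\varepsilon$, and has an attracting cycle for small $a$. In a trapping neighborhood of this cycle, $\alpha_0$ is of exact order $\varepsilon^2$. The remainder estimate of Proposition 5.1, with $s=\varepsilon$, does not use the corank. For bounded $X$, it changes $w^+$ and $g_0^+/g_0$ by $o(\varepsilon^2)$. Hence $w$ stays trapped and $1-C\varepsilon^2\le g_0^+/g_0\le1$. Since $E=(\frac12+o(1))g_0^2$, the result follows. ■

## 7 Conclusion

Near a regularized solution of corank one, and from the starts (13), any constant security factor below 1 reduces the cost of the maximum curvature step from at least order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$ iterations. The work per iteration is unchanged.

The results are local. They describe the limit $\varepsilon\to0$ at fixed accuracy, and do not give the rate as $k\to\infty$ at fixed $\varepsilon$, except for the linearized cylinder of Proposition 2.2. The acceleration can fail in corank three. We have not settled corank two.

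## References

[1] H. Akaike: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.* 11, 1959.

[2] J. M. Altschuler, P. A. Parrilo: Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790.

[3] V. Baladi: *Positive Transfer Operators and Decay of Correlations*, World Scientific, 2000.

[4] G. Chavent: A maximum curvature step and geodesic displacement for nonlinear least squares descent algorithms, INRIA Research Report 4383, 2002.

[5] D. Dolgopyat: Limit theorems for partially hyperbolic systems, *Trans. Amer. Math. Soc.* 356, 2004.

[6] K. van den Doel, U. Ascher: The chaotic nature of faster gradient descent methods, *J. Sci. Comput.* 51, 2012.

[7] M. Hirata, B. Saussol, S. Vaienti: Statistics of return times: a general framework and new applications, *Comm. Math. Phys.* 206, 1999.

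[8] Z. Kalousek: Steepest descent method with random step lengths, *Found. Comput. Math.* 17, 2017.

[9] G. Letac: Which functions preserve Cauchy laws?, *Proc. Amer. Math. Soc.* 67, 1977.

[10] J. Liu, D. H. Zhang: Higher-order geometric updates for Levenberg-Marquardt method via Riemann normal coordinates, arXiv:2607.07623.

[11] L. Pronzato, H. P. Wynn, A. A. Zhigljavsky: *Dynamical Search*, Chapman & Hall/CRC, 2000.

[12] L. Pronzato, H. P. Wynn, A. A. Zhigljavsky: Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces, *Math. Program.* 107, 2006.

[13] L. Pronzato, A. Zhigljavsky: Gradient algorithms for quadratic optimization with fast convergence rates, *Comput. Optim. Appl.* 50, 2011.

[14] M. Raydan, B. F. Svaiter: Relaxed steepest descent and Cauchy-Barzilai-Borwein method, *Comput. Optim. Appl.* 21, 2002.

[15] M. L. Stein: Gradient methods in the solution of systems of linear equations, *J. Res. Nat. Bur. Standards* 48, 1952.

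[16] M. K. Transtrum, J. P. Sethna: Geodesic acceleration and the small-curvature approximation for nonlinear least squares, arXiv:1207.4999.

[17] T. Yu: The essential best and average rate of convergence of the exact line search gradient descent method, arXiv:2305.09140.
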